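\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Unmixing $u$-Laplace and Stable Kernels Without Separation:\\ The Exact Range of Polynomial Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unmixing of $M$ spikes blurred by $p$ point spread functions (PSFs) of unknown widths is studied with no minimal separation, for fixed $p$, widths in a compact interval, and unit total intensity. For two classes of PSFs, it is determined exactly when the width and total intensity of each species can be recovered from data whose $L^1$ error is only polynomially small in $M$. For the $u$-Laplace kernels $\exp(-|t/\theta|^u)$, this holds if and only if $u$ is not an even integer. In that case the whole spike train is recovered in a transport metric, in polynomial time and without knowing the locations. For the stable line shapes, with Fourier transform $\exp(-\theta|\omega|^\alpha)$, it holds if and only if none of $\alpha,2\alpha,\dots,(2p-1)\alpha$ is an even integer, and a polynomial-time algorithm is given for known locations. In every other case of either class, mixtures with very different widths can be $\exp(-M^c)$-close. The proof rests on a Whitney-type theorem that interpolates several non-resonant fractional derivatives on an arbitrary finite set, with norm polynomial in its cardinality.
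\end{abstract}

\noindent\textbf{Keywords:} PSF unmixing; super-resolution; minimal separation; Whitney interpolation; laser-induced breakdown spectroscopy

\section{Introduction}

In point spread function (PSF) unmixing, several species each emit a train of spikes, each train is blurred by a kernel of unknown width, and only the sum is recorded. A motivating case is calibration-free laser-induced breakdown spectroscopy (LIBS)~\cite{libs}, where line widths describe the plasma and the intensities of the species describe the sample. Such spectra contain many lines, and nothing keeps these lines apart.

Michelena, Ferreira Da Costa and Picheral~\cite{source} bound the basin of attraction of variable projection for this problem when the locations are known; see also~\cite{ssp,local}. Their guarantees are local and are controlled by the minimal separation, and in the simulations of~\cite{local} the basin collapses as the separation vanishes. From experiments with $u$-Laplace kernels for $u\in\{1,2,20\}$, they propose in~\cite{source} that fast tail decay is what makes unmixing easy. This leaves open what can be recovered when lines overlap arbitrarily, and which property of the kernel decides it.

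Most of the available evidence is negative. Even for a known band-limited PSF, the noise amplification for individual spikes is exponential in the size of a cluster~\cite{donoho,moitra}. The common variance of $M$ Gaussian components can be estimated from $n$ samples only at the rate $n^{-1/(2M)}$~\cite{wuyang}. A single unknown scale is also studied in~\cite{ishwaran,butucea,bariletto}, for nonparametric mixing laws under identifying restrictions. The closest positive result known to us is that of Kalavasis, Kothari, Li and Zampetakis~\cite{kklz}. They locate translates of a known kernel with slow Fourier decay at a cost polynomial in $M$ and in the inverse separation.

We show that any fixed number of unknown widths can be unmixed at a cost polynomial in $M$ and \emph{independent of the locations}, provided the kernel has enough singular terms at its peak or in its tail. Throughout, widths lie in a compact interval, the total intensity is one, and errors are measured in $L^1$. Theorem~\ref{thm:laplace} settles the $u$-Laplace class: the cost is polynomial exactly when $u$ is not an even integer. Theorem~\ref{thm:stable} settles the stable class, which contains the Gaussian, Lorentz, Voigt and Holtsmark profiles. There, the widths and total intensities of $p$ species are polynomially stable exactly when $\alpha$ is irrational or $2p$ is at most the denominator of $\alpha/2$. Both positive results follow from an estimate for general kernels, Theorem~\ref{thm:general}.

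The main tool is an interpolation theorem in the spirit of Whitney's~\cite{whitney}. Its non-resonance condition is akin to that of the entanglement principle~\cite{entangle}, a qualitative statement on fractional Laplacians over open sets. Its single-scale step is a standard diagonal dominance argument, used for a related purpose in~\cite{motta}. The new ingredient is a way to pass through arbitrarily many scales at a total cost polynomial in the number of points.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:interp} and~\ref{sec:proofs} prove the stability and instability bounds, and Section~\ref{sec:algo} analyzes the algorithms.

\section{Problem Formulation}\label{sec:problem}

\paragraph*{Signal model.} Fix $\Theta=[a,b]$ with $0<a<b$, and even probability densities $g_\theta$, $\theta\in\Theta$. A mixture of $p$ species and its signal are
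\[
\rho=\sum_{i=1}^p\sum_{\ell=1}^{M_i}\eta_{i,\ell}\,\delta_{(t_{i,\ell},\theta_i)},
\qquad
x_\rho(t)=\int g_\theta(t-t')\,d\rho(t',\theta).
\]
Let $\M_{p,M}$ be the set of mixtures with $\sum_i M_i\le M$, $\eta_{i,\ell}\ge0$ and $\sum\eta_{i,\ell}=1$. The locations $t_{i,\ell}$ are arbitrary real numbers and may coincide. The \emph{composition} of $\rho$ is its marginal $\nu=\sum_i\nu_i\delta_{\theta_i}$, where $\nu_i=\sum_\ell\eta_{i,\ell}$. Measures are compared in the flat metric
\[
d(\rho,\rho')=\sup\Big\{\int\psi\,d(\rho-\rho'):\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\}.
\]
On compositions, $d$ is equivalent to the Wasserstein distance. We write $\norm\sigma$ for the total variation of a measure and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Positive constants $C,c$ may depend on the kernel class, $\Theta$, $p$ and other fixed parameters. They never depend on $M$, the locations, the amplitudes or the noise level.

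\paragraph*{Kernel classes.} The \emph{$u$-Laplace class}, $u>0$, and the \emph{$\alpha$-stable class}, $0<\alpha\le2$, are given respectively by
\[
g_\theta(t)=\frac{\exp(-|t/\theta|^u)}{2\theta\,\Gamma(1+1/u)},
\qquad
\hat g_\theta(\omega)=\hat H(\omega)\,e^{-\theta|\omega|^\alpha}.
\]
The instrument response $H$ is an even probability measure with all moments finite, possibly $\delta_0$. Let $s(\alpha)$ be the least integer $s\ge1$ with $s\alpha\in2\Z$, and $s(\alpha)=\infty$ if $\alpha$ is irrational.

\paragraph*{Polynomial stability.} A class is \emph{polynomially stable} for $p$ species if
\[
d(\nu,\nu')\le CM^C\norm{x_\rho-x_{\rho'}}_1^{1/C}
\qquad\text{for all $M$ and all }\rho,\rho'\in\M_{p,M}.
\]
Every model in $\M_{p,M}$ that fits the data to polynomial precision then has nearly the right composition, however it was found. The class is \emph{severely unstable} if, for all large $M$, some $\rho,\rho'\in\M_{p,M}$ satisfy
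\[
d(\nu,\nu')\ge c,\qquad \norm{x_\rho-x_{\rho'}}_1\le\exp(-M^c).
\]

\paragraph*{Measurement model.} For the algorithms only, the spikes lie in a known interval $I$. Its $R$-neighborhood is cut into $N$ pixels of length $h$, and $x_\rho$ is sampled at the pixel centers with errors $w_1,\dots,w_N$. A number $\eps\le1$ is known such that
\begin{equation}\label{eq:noise}
h\sum_{j}|w_j|+h+\sup_\theta\int_{|t|>R}g_\theta\le\eps .
\end{equation}
Kernel evaluations are counted as elementary operations.

\section{Stability Without Separation}\label{sec:results}

\subsection{Preliminaries}

\paragraph*{Power expansions.} Let $\Lambda\subset\R$ be finite and $\mu\in\R$. A family of real, even, integrable kernels has a \emph{$(\Lambda,\mu)$-expansion} if, for all $\theta$ and all $\omega\ne0$,
\begin{equation}\label{eq:expansion}
\hat g_\theta(\omega)=\sum_{\lambda\in\Lambda}a_\lambda(\theta)|\omega|^\lambda+R_\theta(\omega),
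\qquad
|R_\theta(\omega)|+|\omega R_\theta'(\omega)|\le C|\omega|^\mu ,
\end{equation}
with $R_\theta\in C^1(\R\setminus\{0\})$. Negative exponents describe a cusp of $g_\theta$ at the origin. Positive exponents that are not even integers describe a heavy tail.

\paragraph*{Resonance.} An exponent $\lambda_\star\in\Lambda$ is \emph{non-resonant} if $\lambda_\star-\lambda\notin\{2,4,6,\dots\}$ for all $\lambda\in\Lambda$.

\paragraph*{Clusters.} The \emph{$L$-clusters} of a set $\T\subset\R$ of $n$ points are obtained by cutting it at every gap of length at least $L$. Each has diameter less than $nL$. For a measure $\sigma$ on $\T\times\Theta$ and a cluster $K$, put $\sigma_K=\sigma(K\times\cdot)$.

\subsection{Main Results}

\begin{theorem}[$u$-Laplace kernels]\label{thm:laplace}
If $u$ is not an even integer, the $u$-Laplace class is polynomially stable for every $p$. In fact, for all $M$ and all $\rho,\rho'\in\M_{p,M}$,
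\[
d(\nu,\nu')\le d(\rho,\rho')\le CM^C\norm{x_\rho-x_{\rho'}}_1^{1/C}.
\]
If $u$ is an even integer, the class is severely unstable, already for $p=1$.
\end{theorem}

\begin{theorem}[Stable kernels]\label{thm:stable}
The $\alpha$-stable class is polynomially stable for $p$ species if $2p\le s(\alpha)$, and severely unstable otherwise. In the first case, for every fixed $\kappa\in(0,1)$ and all $\rho,\rho'\in\M_{p,M}$,
\begin{equation}\label{eq:rate}
d(\nu,\nu')\le CM^C\norm{x_\rho-x_{\rho'}}_1^{\kappa/(2p-1)}.
\end{equation}
If moreover the $p$ intensities $\nu_i$ and the gaps between the $p$ widths $\theta_i$ exceed a fixed positive number, then, after relabeling,
\begin{equation}\label{eq:param}
\max_i\big(|\theta_i-\theta_i'|+|\nu_i-\nu_i'|\big)\le CM^C\norm{x_\rho-x_{\rho'}}_1^{\kappa}.
\end{equation}
Bounds~\eqref{eq:rate} and~\eqref{eq:param} also hold, for every $p$, for the $u$-Laplace class with irrational $u$.
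\end{theorem}

In the worst case over supports, the kernels tested in~\cite{source} thus rank differently than for well-separated spikes: $u=1$ is polynomially stable, while $u=2$ and $u=20$ are not. Among the line shapes of spectroscopy, the largest admissible $p$ is $0$ for the Gaussian, $1$ for the Lorentz and Voigt profiles ($\alpha=1$), and $2$ for the Holtsmark profile ($\alpha=3/2$). The instability persists when candidate locations and their species are known, since one may list the spikes of both $\rho$ and $\rho'$.

Some power of $M$ is unavoidable. Indeed, $g_a*g_b$ is both a mixture of translates of $g_a$ and a mixture of translates of $g_b$. Rounding the two mixing laws to $M$ grid points of step $M^{-1/2}$ leaves the signals $O(M^{-c})$ apart.

The positive results are instances of the next estimate. It needs neither positivity nor a bound on the number of species.

\begin{theorem}[Non-resonant coefficients are stable]\label{thm:general}
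Let a family of kernels, indexed by any set $\Theta$, have a $(\Lambda,\mu)$-expansion, and let $\lambda_\star\in\Lambda$ be non-resonant. For every set $\T\subset\R$ of $n$ points, every finitely supported real measure $\sigma$ on $\T\times\Theta$, and every $L>0$,
\[
\sum_{K}\Big|\int a_{\lambda_\star}\,d\sigma_K\Big|
\le Cn^CL^{\lambda_\star}\big(\norm{x_\sigma}_1+L^{-\mu}\norm\sigma\big),
\]
where $K$ runs over the $L$-clusters of $\T$, and $C$ does not depend on $\T$, $\sigma$ or $L$.
\end{theorem}

Polynomial accuracy is also reached by algorithms that need no initialization.

\begin{theorem}[Polynomial-time unmixing]\label{thm:algo}
Fix $p$ and assume~\eqref{eq:noise}. For every $\rho\in\M_{p,M}$, the following can be computed from the samples in time polynomial in $N$, $M$ and $1/\eps$.
\begin{enumerate}
\item[(a)] For the $\alpha$-stable class with $2p\le s(\alpha)$, given a catalog of $M$ points of $I$ containing the locations: a measure $\hat\nu$ with $d(\hat\nu,\nu)\le CM^C\eps^{1/C}$.
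\item[(b)] For the $u$-Laplace class with $u\notin2\Z$, given $M$ but no catalog: a measure $\hat\rho$ with $d(\hat\rho,\rho)\le CM^C\eps^{1/C}$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:interp}

Let $|D|^\lambda$ be the Fourier multiplier with symbol $|\omega|^\lambda$. Let $\mathcal A(\Omega)$ be the space of real Schwartz functions with spectrum in $\{\Omega\le|\omega|\le2\Omega\}$. We build a test function that, at every point of $\T$, retains one term of~\eqref{eq:expansion} and cancels the others.

\begin{proposition}[Interpolation at polynomial cost]\label{prop:interp}
Let $\lambda_\star\in\Lambda$ be non-resonant and $m>0$. There are constants $C,\beta,G$ and $Q\ge2$, depending only on $\Lambda$ and $m$, with the following property. Let $\T\subset\R$ have $n$ points, and let $v:\T\to[-1,1]$ be constant on $1$-clusters. Then there is a finite sum $\Phi=\sum_{i\ge0}\Phi_i$ such that
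\[
\Phi_i\in\mathcal A(GQ^i),\qquad \norm{\Phi_i}_\infty\le Cn^\beta Q^{-mi},\qquad
|D|^\lambda\Phi(t)=v(t)\mathbf 1_{\lambda=\lambda_\star}\quad(t\in\T,\ \lambda\in\Lambda).
\]
\end{proposition}

Fix an integer $A\ge m+1+\max_\Lambda|\lambda|$, and put $J=2A$ and $B=10A$. For $\lambda\in\Lambda$ and $0\le l<J$, the operator $\partial^l|D|^\lambda$ has, up to sign, the symbol
\[
|\omega|^{\lambda+l}\,(i\operatorname{sgn}\omega)^{l\bmod2}.
\]
Let $\mathcal P$ be the set of distinct operators with these symbols, and write $\deg P=\lambda+l$. By non-resonance, $P_\star=|D|^{\lambda_\star}$ arises only from $(\lambda,l)=(\lambda_\star,0)$.

Say that a function $S$ \emph{fits} at $y\in\T$ if $PS(y)=v(y)\mathbf 1_{P=P_\star}$ for all $P\in\mathcal P$. Equivalently, for each $\lambda\in\Lambda$, the derivatives of orders $0,\dots,J-1$ of $|D|^\lambda S-v(y)\mathbf 1_{\lambda=\lambda_\star}$ vanish at $y$. We first treat a single scale.

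\begin{lemma}\label{lem:scale}
There are $G,C_0\ge1$, depending only on $\Lambda$ and $A$, such that the following holds. Let $Y\subset\R$ be finite and $r$-separated, and let $W:\R\to(0,\infty)$ satisfy
\begin{equation}\label{eq:moderate}
W(t)\le(1+|t-t'|/r)^B\,W(t')\qquad(t,t'\in\R).
\end{equation}
For any real data with $|e_{y,P}|\le r^{-\deg P}W(y)$, there is $\Psi\in\mathcal A(G/r)$ with $P\Psi(y)=e_{y,P}$ for all $y\in Y$, $P\in\mathcal P$, and
\[
\norm\Psi_\infty\le C_0\max_YW,\qquad
\big|\partial^J|D|^\lambda\Psi(t)\big|\le C_0\,r^{-\lambda-J}W(t)\quad(t\in\R,\ \lambda\in\Lambda).
\]
\end{lemma}

\begin{proof}
By scaling, take $r=1$. The symbols in $\mathcal P$ are linearly independent on $\{1<|\omega|<2\}$, as is seen by separating even and odd parts, and the operators commute with complex conjugation. Hence there are $\psi_P\in\mathcal A(1)$ with $P'\psi_P(0)=\mathbf 1_{P'=P}$. We seek
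\[
\Psi(t)=\sum_{z\in Y}\sum_{P\in\mathcal P}c_{z,P}\,\psi_P(G(t-z)).
\]
The interpolation conditions read
\[
c_{y,P'}+\sum_{z\ne y}\sum_Pc_{z,P}\,(P'\psi_P)(G(y-z))=G^{-\deg P'}e_{y,P'}.
\]
In the norm $\max|c_{y,P}|/W(y)$, the double sum is an operator of norm at most
\[
C\max_y\sum_{z\ne y}(1+|y-z|)^B(G|y-z|)^{-B-2}\le C'G^{-2}.
\]
Fix $G$ so that this is at most $1/2$. The system then has a solution with $|c_{z,P}|\le CW(z)$. Both bounds follow from~\eqref{eq:moderate} and the rapid decay of $\psi_P$ and $\partial^J|D|^\lambda\psi_P$.
\end{proof}

Applying Lemma~\ref{lem:scale} at successive scales could lose a constant factor each time, and no power of $n$ would absorb these losses. We therefore charge each loss to a drop in a local count of points. The accounting is modeled on heavy-path decompositions~\cite{sleator} and on the greedy choice of centers in generic chaining~\cite{talagrand}.

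Put $C_1=2^{B+1}C_0$. Choose $Q\ge C_1$ so large that the number $\gamma>0$ defined by $Q^\gamma=16$ satisfies $2^\gamma\le1.1$, and set $\beta=B/\gamma$. Since $(4/3)^{10}>16$,
\begin{equation}\label{eq:beta}
(3/4)^\beta\le16^{-A/\gamma}=Q^{-A}.
\end{equation}
With $r_i=Q^{-i}$ and $\chi(\xi)=\max(1,\xi)^{-\gamma}$, define
\[
n_i(t)=\sum_{z\in\T}\chi(|t-z|/r_i),\qquad W_i(t)=r_i^m\big(n/n_i(t)\big)^\beta .
\]
Then $n_{i+1}\le n_i\le n$ on $\R$, and $n_i\ge1$ on $\T$. Also $n_i(t')\le(1+|t-t'|/r_i)^\gamma n_i(t)$. Thus $W_i$ satisfies~\eqref{eq:moderate} with $r=r_i$ and exponent $\beta\gamma=B$, which does not depend on $Q$.

\begin{lemma}\label{lem:drop}
If $Q^{-1/2}r_i\le|y-y'|\le r_i$ and $n_{i+1}(y)\le n_{i+1}(y')$, then $n_{i+1}(y)\le\frac34n_i(y)$.
\end{lemma}

\begin{proof}
For $z\in\T$ put $\xi=|z-y|/r_i$ and $\xi'=|z-y'|/r_i$. We claim that
\[
\chi(Q\xi)+\chi(Q\xi')\le\tfrac32\chi(\xi).
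\]
Suppose $\xi\le2$. One of $Q\xi,Q\xi'$ is at least $\sqrt Q/2$, so the left side is at most $1+2^\gamma/4\le1.275$. The right side is at least $\frac32 2^{-\gamma}>1.36$. If $\xi>2$, then $\xi'\ge\xi/2$, and the left side is at most $(1+2^\gamma)\chi(\xi)/16$. This proves the claim. Summing over $z$ gives $2n_{i+1}(y)\le n_{i+1}(y)+n_{i+1}(y')\le\frac32n_i(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
For each $i\ge0$, scan $\T$ in order of nonincreasing $n_{i+1}$, and keep a point if it is at distance at least $r_i$ from all points kept so far. The resulting set $Y_i$ is $r_i$-separated. Moreover, every $y\in\T$ has a \emph{parent} $y'\in Y_i$, possibly $y$ itself, with
\[
|y-y'|<r_i,\qquad n_{i+1}(y)\le n_{i+1}(y').
\]
We obtain $\Phi_i$ from Lemma~\ref{lem:scale}, applied to $(Y_i,r_i,W_i)$, in such a way that $S_i=\Phi_0+\dots+\Phi_i$ fits at every point of $Y_i$. For $i=0$ the data are admissible because $W_0\ge1$. Given $S_i$, we must show that the residuals $e_{y,P}=v(y)\mathbf 1_{P=P_\star}-PS_i(y)$ satisfy
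\begin{equation}\label{eq:goal}
|e_{y,P}|\le r_{i+1}^{-\deg P}\,W_{i+1}(y)\qquad(y\in\T,\ P\in\mathcal P).
\end{equation}

Write $P=\pm\partial^l|D|^\lambda$. Let $y'\in Y_i$ be the parent of $y$, and put $\tau=|y-y'|/r_i<1$. Since $r_i\le1$, we have $v(y')=v(y)$. For $t$ between $y$ and $y'$ and for $j\le i$, inequality~\eqref{eq:moderate} and $n_j\ge n_i$ give
\[
W_j(t)\le2^BW_j(y)\le2^B(r_j/r_i)^mW_i(y).
\]
Since $J+\lambda-m\ge1$, it follows that
\[
\big|\partial^J|D|^\lambda S_i(t)\big|
\le2^BC_0\,r_i^{-\lambda-J}W_i(y)\sum_{j\le i}(r_i/r_j)^{J+\lambda-m}
\le C_1r_i^{-\lambda-J}W_i(y).
\]
As $S_i$ fits at $y'$, Taylor's formula yields $|e_{y,P}|\le C_1\tau^{J-l}r_i^{-\lambda-l}W_i(y)$. Using $m-\lambda\le A-1$, we obtain
\[
\frac{|e_{y,P}|}{r_{i+1}^{-\lambda-l}\,W_{i+1}(y)}
\le C_1Q^{A-1}\cdot\tau^{J-l}Q^{-l}\cdot\Big(\frac{n_{i+1}(y)}{n_i(y)}\Big)^{\beta}.
\]
The last two factors are each at most one. If $\tau\le Q^{-1/2}$, the first of them is at most $Q^{-J/2}=Q^{-A}$. Otherwise the second is at most $Q^{-A}$, by Lemma~\ref{lem:drop} and~\eqref{eq:beta}. In both cases the ratio is at most $C_1/Q\le1$, which proves~\eqref{eq:goal}.

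Once $r_i$ is below the least gap of $\T$, we have $Y_i=\T$, and we stop with $\Phi=S_i$. Finally, $\norm{\Phi_i}_\infty\le C_0\max_\T W_i\le C_0n^\beta Q^{-mi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\zeta\in C_c^\infty(\R\setminus\{0\})$ equal to one on $\{1\le|\omega|\le2\}$. On $\mathcal A(\Omega)$, the multiplier $R_\theta(D)$ is the convolution with a kernel of $L^1$ norm at most $C\norm{\zeta R_\theta(\Omega\,\cdot)}_{H^1}\le C\Omega^\mu$.

On each cluster $K$, let $v$ be the sign of $\int a_{\lambda_\star}d\sigma_K$. Apply Proposition~\ref{prop:interp} to $\T/L$ with $m=|\mu|+1$, and set $\phi(t)=L^{\lambda_\star}\Phi(t/L)$. Then $\norm\phi_\infty\le Cn^\beta L^{\lambda_\star}$. For $t\in\T$ and every $\theta$, expansion~\eqref{eq:expansion} gives
\[
\big|(g_\theta*\phi)(t)-v(t)a_{\lambda_\star}(\theta)\big|
=|R_\theta(D)\phi(t)|
\le Cn^\beta L^{\lambda_\star}\sum_i(GQ^i/L)^\mu Q^{-mi}
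\le Cn^\beta L^{\lambda_\star-\mu}.
\]
Since the kernels are even, $\int(g_\theta*\phi)(t)\,d\sigma(t,\theta)=\int\phi\,x_\sigma$. Integrating against $\sigma$ proves the theorem.
\end{proof}

\section{Proof of Theorems~\ref{thm:laplace} and~\ref{thm:stable}}\label{sec:proofs}

\subsection{The Polynomial Cases}

Theorem~\ref{thm:general} will control $2p$ moments of the widths. The following variant of the moment comparison of Wu and Yang~\cite{wuyang} converts them into distances.

\begin{lemma}\label{lem:moments}
Fix distinct real numbers $\gamma_1,\dots,\gamma_{2p}$, and put $[\tau]=\sum_k|\int\theta^{\gamma_k}d\tau|$ for a real measure $\tau$ on $\Theta$. If $\tau$ has at most $2p$ atoms, then
\[
\Big|\int F\,d\tau\Big|\le C\norm F_{C^{2p-1}}[\tau],
\qquad
\Big|\int\psi\,d\tau\Big|\le\delta\norm\tau+C\delta^{2-2p}[\tau]
\]
for all $F\in C^{2p-1}(\Theta)$, all $\delta\in(0,1]$, and all $\psi$ with $|\psi|\le1$ and $\operatorname{Lip}\psi\le1$.
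\end{lemma}

\begin{proof}
By Descartes' rule, a nonzero combination of the functions $b_k(\theta)=\theta^{\gamma_k}$ has at most $2p-1$ positive zeros, counted with multiplicity. The matrix of divided differences $(b_k[\theta_1,\dots,\theta_j])_{j,k\le2p}$ is therefore invertible at every point of $\Theta^{2p}$. By compactness its inverse is bounded. Hence $F$ agrees on the atoms of $\tau$ with a combination of the $b_k$ whose coefficients are $O(\norm F_{C^{2p-1}})$. This is the first bound. For the second, mollify $\psi$ to obtain $F$ with $|F-\psi|\le\delta$ and $\norm F_{C^{2p-1}}\le C\delta^{2-2p}$.
\end{proof}

Below, $\sigma$ is a finitely supported real measure with $n$ locations, $\norm\sigma\le2$, and $\norm{x_\sigma}_1=O(\eps)$ for some $\eps\in(0,1]$. The theorems concern $\sigma=\rho-\rho'$ and $n\le2M$, and are trivial when $\norm{x_\sigma}_1>1$.

\paragraph*{$u$-Laplace kernels.} We use the classical contour rotation for stable laws~\cite{bergstrom}. Fix $0<\varphi<\frac\pi2\min(1,1/u)$. Rotating the half-line in the Fourier integral gives
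\[
\hat g_\theta(\omega)=|\theta\omega|^{-1}F(|\theta\omega|^{-u}),
\qquad
F(y)=\frac{1}{\Gamma(1+1/u)}\operatorname{Re}\int_{\arg z=\varphi}e^{iz-yz^u}dz .
\]
On this ray $e^{iz}$ decays exponentially and $|e^{-yz^u}|\le1$. So every derivative of $F$ is bounded on $[0,\infty)$, and its Taylor coefficients at zero are
\[
c_j=\frac{(-1)^{j+1}\,\Gamma(ju+1)\sin(\pi ju/2)}{j!\,\Gamma(1+1/u)} .
\]
For every $k$, Taylor's formula now gives~\eqref{eq:expansion} with
\begin{equation}\label{eq:cusp}
\Lambda=\{-1-ju:0\le j\le k\},\qquad a_{-1-ju}(\theta)=c_j\theta^{-1-ju},\qquad\mu=-1-(k+1)u .
\end{equation}
The exponent $-1-ku$ is the least element of $\Lambda$, hence non-resonant.

If $u\notin2\Z$, no two consecutive $c_k$ vanish. Choose $2p$ indices $k\in\{1,\dots,4p\}$ with $c_k\ne0$, and define $[\cdot]$ by the exponents $-1-ku$. Apply Theorem~\ref{thm:general} to each of them with $L=\eps^{1/(1+(4p+1)u)}$. This gives
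\begin{equation}\label{eq:momL}
\sum_K[\sigma_K]\le Cn^C\big(L^{-1-4pu}\eps+L^u\big)\le Cn^CL^u .
\end{equation}
For $\sigma=\rho-\rho'$, each $\sigma_K$ has at most $2p$ atoms. In a test function $\psi(t,\theta)$, replace $t$ by a fixed point of its cluster, then apply Lemma~\ref{lem:moments} to each cluster. We find
\begin{equation}\label{eq:transfer}
d(\rho,\rho')\le(nL+\delta)\norm\sigma+C\delta^{2-2p}\sum_K[\sigma_K].
\end{equation}
The choice $\delta=L^{u/(2p-1)}$ proves the first part of Theorem~\ref{thm:laplace}.

\paragraph*{Stable kernels.} Let $2p\le s(\alpha)$ and $\mu>(2p-1)\alpha$. Multiplying the Taylor expansions of $\hat H$ and of the exponential gives~\eqref{eq:expansion} for $|\omega|\le1$, with
\[
\Lambda=\{j\alpha+2l:\ j,l\in\Z_{\ge0},\ j\alpha+2l<\mu\}.
\]
For $|\omega|\ge1$ the remainder bound holds term by term.

Let $0\le k<s(\alpha)$. If $k\alpha-(j\alpha+2l)\in2\Z$, then $j=k$ or $s(\alpha)$ divides $j-k$. In either case $j\ge k$. The difference is therefore nonpositive, and it vanishes only for $(j,l)=(k,0)$. Thus $k\alpha$ is non-resonant, and $a_{k\alpha}(\theta)=(-\theta)^k/k!$.

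Define $[\cdot]$ by the exponents $0,\dots,2p-1$, and let $\tau$ be the marginal of $\sigma$ on $\Theta$. Theorem~\ref{thm:general} with $L=\eps^{-1/\mu}$ bounds the $k$-th moment of $\tau$ by $Cn^C\eps^{1-k\alpha/\mu}$. For $\mu$ large enough,
\begin{equation}\label{eq:momS}
[\tau]\le Cn^C\eps^\kappa .
\end{equation}
The same bound holds for $u$-Laplace kernels with irrational $u$, for the bracket used in~\eqref{eq:momL}. Indeed, all exponents in~\eqref{eq:cusp} are then non-resonant, so we may take $|\mu|$ arbitrarily large and again $L=\eps^{-1/\mu}$.

Lemma~\ref{lem:moments} with $\tau=\nu-\nu'$ and $\delta=\eps^{\kappa/(2p-1)}$ now gives~\eqref{eq:rate}. For~\eqref{eq:param}, let $\delta_0$ bound the intensities and gaps from below. We may assume that $[\tau]$ is below a small constant. Testing with smooth bumps shows that $\nu'$ has mass at least $\delta_0/2$ within $\delta_0/4$ of each $\theta_i$. So it has exactly one atom $\theta_i'$ there, and none elsewhere. Take a smooth $F_i$ equal to one within $\delta_0/4$ of $\theta_i$ and zero beyond $\delta_0/2$. Testing with $F_i$ and $(\theta-\theta_i)F_i$ bounds $|\nu_i-\nu_i'|$ and $\nu_i'|\theta_i-\theta_i'|$ by $C[\tau]$. \qed

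\medskip
The coefficients $a_{k\alpha}$ above do not involve $H$, and Theorem~\ref{thm:general} allows any index set. Hence~\eqref{eq:rate} and~\eqref{eq:param} remain true when every stable line has its own \emph{unknown} even response $H$, provided the moments of each order are uniformly bounded. For Voigt lines with a common Lorentz width, that width is thus polynomially stable even if the Doppler widths are bounded but unknown.

\subsection{The Unstable Cases}

We first find two continuous mixtures with the same signal, disjoint sets of widths, and exponentially decaying densities of locations. We then discretize them. Convolution with $H$ contracts $L^1$, so we may take $H=\delta_0$.

\paragraph*{An exact ambiguity.} For even $u$, place the density $g_b$ at width $a$ in one mixture, and the density $g_a$ at width $b$ in the other. Both signals equal $g_a*g_b$.

For stable kernels with $s=s(\alpha)\le2p-1$, put $\delta=(b-a)/s$ and $\theta_j=a+j\delta$. Expand
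\begin{equation}\label{eq:roots}
\prod_{\zeta^s=1}\big(X-e^{-\delta\zeta z}\big)=\sum_{j=0}^s(-1)^{s-j}E_j(z^s)X^j .
\end{equation}
The coefficients are invariant under $z\mapsto\zeta z$, so the $E_j$ are entire. They are real on $\R$, with $E_j(0)=\binom sj$ and $|E_j(w)|\le2^se^{s\delta|w|^{1/s}}$. Since $s\alpha$ is an even integer,
\[
\hat k_j(\omega)=E_j(\omega^{s\alpha})\,e^{-(s\delta+1)\omega^2}
\]
is an even entire function. It is $O(e^{-|\omega|^2})$ on $|\operatorname{Im}\omega|\le2$. Hence $k_j$ is real, $|k_j(t)|\le Ce^{-2|t|}$, and $\int k_j=\binom sj$.

For $0<c_0\le1$, put $f_j=k_j*e^{-c_0|\cdot|}$. The inequality $|e^{-c_0|t-t'|}-e^{-c_0|t|}|\le e^{-c_0|t|}(e^{c_0|t'|}-1)$ shows that
\[
f_j(t)=e^{-c_0|t|}\Big(\tbinom sj+O(c_0)\Big)
\]
uniformly in $t$. Fix $c_0$ so small that every $f_j$ is positive. Taking $z=|\omega|^\alpha$ and $X=e^{-\delta z}$ in~\eqref{eq:roots} gives
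\[
\sum_{j\text{ even}}f_j*g_{\theta_j}=\sum_{j\text{ odd}}f_j*g_{\theta_j}.
\]
Each side uses at most $\lfloor s/2\rfloor+1\le p$ widths. The two sides have the same mass, which we normalize to one.

\paragraph*{Discretization.} We use local moment matching, as in~\cite{ghosal}. In both cases there is a constant $C_2\ge1$ with
\[
\norm{g_\theta^{(k)}}_1\le(C_2k)^{C_2k}\qquad(k\ge1).
\]
For even $u$ this follows from Cauchy's estimates, since $\sup_{|z|\le1}|g_\theta(t+z)|$ is integrable in $t$. For stable kernels, $g_\theta$ is the $k$-fold convolution of $g_{\theta/k}$, and $\norm{g_{\theta/k}'}_1\le Ck^{1/\alpha}$.

Let $f$ be one of the densities above. Move its mass outside $[-k,k]$, which is $O(e^{-ck})$, to the origin. Cut $[-k,k]$ into $O(k^{C_2+1})$ cells of length at most $(C_2k)^{-C_2}/e$. On each cell, use Gauss quadrature to replace $f$ by a positive measure with at most $k$ atoms and the same moments of order less than $k$. By Taylor's formula for the $L^1$-valued map $t\mapsto g_\theta(\cdot-t)$, this changes the signal by at most $2e^{-k}$ times the mass of the cell.

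The two resulting mixtures have $O(k^{C_2+2})$ spikes, and their signals are $O(e^{-ck})$ apart. Their compositions are unchanged, so they remain a fixed positive distance apart. This proves severe instability and completes the proofs of Theorems~\ref{thm:laplace} and~\ref{thm:stable}. \qed

\section{Proof of Theorem~\ref{thm:algo}}\label{sec:algo}

Let $y$ be the step function defined by the noisy samples and extended by zero. Let $\bar x_{\tilde\rho}$ be the step function defined by the exact samples of a mixture $\tilde\rho$. Both classes are scale families of a bounded unimodal density, up to convolution with $H$, so $(t,\theta)\mapsto g_\theta(\cdot-t)$ is Lipschitz into $L^1$. By~\eqref{eq:noise}, for every probability measure $\tilde\rho$ on $I\times\Theta$,
\begin{equation}\label{eq:disc}
\norm{\bar x_{\tilde\rho}-x_{\tilde\rho}}_1\le C\eps,\qquad\norm{y-x_\rho}_1\le C\eps .
\end{equation}

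\paragraph*{Unmixing with a catalog.} Let $\T\subset I$ be a catalog of $n$ points containing the locations, and let $\Theta_\eps$ be a grid of step $\eps$ in $\Theta$. First solve the linear program
\[
\min\big\{\norm{y-\bar x_{\tilde\rho}}_1:\ \tilde\rho\text{ a probability measure on }\T\times\Theta_\eps\big\}.
\]
Rounding the widths of $\rho$ gives a feasible point of cost $O(\eps)$. So any minimizer satisfies $\norm{x_{\tilde\rho}-x_\rho}_1\le C\eps$. It may use many widths, but~\eqref{eq:momL} and~\eqref{eq:momS} do not restrict their number, and they apply to $\sigma=\tilde\rho-\rho$.

Next, let $\mathcal G$ be the set of measures of mass at most one with at most $p$ atoms, all in $\Theta_\eps$, and weights in $\eps\Z_{\ge0}$. It has $O(\eps^{-2p})$ elements. For stable kernels, let $\tilde\nu$ be the composition of $\tilde\rho$, and return the $\hat\nu\in\mathcal G$ that minimizes $[\hat\nu-\tilde\nu]$. Comparison with a rounding of $\nu$ gives
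\[
[\hat\nu-\nu]\le2[\tilde\nu-\nu]+C\eps .
\]
Together with~\eqref{eq:momS} and Lemma~\ref{lem:moments}, this proves (a).

For $u$-Laplace kernels, take $L$ as in~\eqref{eq:momL}, and fit $\hat\nu_K\in\mathcal G$ to $\tilde\rho_K$ in the same way for each cluster $K$. Return $\hat\rho=\sum_K\delta_{t_K}\otimes\hat\nu_K$, with any $t_K\in K$. The measure $\sigma=\hat\rho-\rho$ has $\norm\sigma\le n+1$, each $\sigma_K$ has at most $2p$ atoms, and $\sum_K[\sigma_K]\le Cn^CL^u+Cn\eps$. The argument for~\eqref{eq:transfer} applies and gives
\begin{equation}\label{eq:catalog}
d(\hat\rho,\rho)\le Cn^C\eps^{1/C}.
\end{equation}
Of the measurement model, only~\eqref{eq:disc} was used.

\paragraph*{Finding a catalog.} For (b), we detect the cusps of the signal. Put $A=\max(3,2/u)$, and define
\[
r=\eps^{1/(2+(A+1)(1+u))},\qquad\Omega=r^{-A},\qquad\Omega'=4M\Omega .
\]
We may assume that $r$ is below a small constant and that $M\le1/r$. Otherwise any probability measure satisfies the claimed bound.

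Fix a Schwartz function $V\ge0$ with $V\ge1$ on $[-1,1]$ and spectrum in $[-1,1]$. For $\tau$ in a maximal $r$-separated subset of $I$ and $\omega\in[\Omega,\Omega']$, set
\[
S(\tau,\omega)=\frac{\omega^{1+u}}{c_1}\int y(t)\,V\Big(\frac{t-\tau}r\Big)e^{-i\omega t}dt .
\]
In~\eqref{eq:cusp}, the term $j=0$ vanishes and $c_1\ne0$. Hence $\omega^{1+u}\hat g_\theta(\omega-\xi)=c_1\theta^{-1-u}+O(r^2)$ for $|\xi|\le1/r$. Also $\omega^{1+u}\eps=O(r^2)$. Enumerate the spikes by a single index $\ell$. Fourier inversion of $V$ then gives
\[
S(\tau,\omega)=\sum_\ell q_\ell e^{-i\omega t_\ell}+O(r^2),
\qquad
q_\ell=\eta_\ell\,\theta_\ell^{-1-u}\,V\Big(\frac{t_\ell-\tau}r\Big)\ge0 .
\]
Let $q=\sum_\ell q_\ell$. Since the Fej\'er kernel is nonnegative,
\[
\int_{-\Omega'}^{\Omega'}\Big(1-\frac{|\omega|}{\Omega'}\Big)\Big|\sum_\ell q_\ell e^{-i\omega t_\ell}\Big|^2d\omega
\ge\Omega'\sum_\ell q_\ell^2\ge\frac{\Omega'q^2}M .
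\]
The integrand is even, and the range $|\omega|\le\Omega$ contributes at most $2\Omega q^2=\Omega'q^2/(2M)$. Therefore
\[
\frac q{\sqrt{2M}}-Cr^2\le\max_{\Omega\le\omega\le\Omega'}|S(\tau,\omega)|\le q+Cr^2 .
\]
Compute this maximum to within $r^2$ on a frequency grid of polynomial size. Put $\tau$ in the catalog if the result exceeds $r^{7/4}$.

If a spike of amplitude at least $r$ lies within $r$ of $\tau$, then $q/\sqrt{2M}\ge cr^{3/2}$, so $\tau$ is selected. Such a spike exists because $M\le1/r$. Conversely, a selected $\tau$ has $q\ge r^2$. By the rapid decay of $V$, it then lies within $C_\delta r^{1-\delta}$ of a spike, for any fixed $\delta>0$. So the catalog has $n\le C_\delta Mr^{-\delta}$ points.

Move each spike to the nearest catalog point. Those of amplitude at least $r$ move by at most $r$, and the others have total mass at most $Mr$. This changes $\rho$ by $O(Mr)$ in the metric $d$, and $x_\rho$ by $O(Mr)$ in $L^1$. Hence~\eqref{eq:disc} holds for the moved mixture with $Mr$ in place of $\eps$. Running the catalog algorithm at this noise level and using~\eqref{eq:catalog}, we get
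\[
d(\hat\rho,\rho)\le C\,(C_\delta Mr^{-\delta})^C(Mr)^{1/C}+CMr ,
\]
with $C$ independent of $\delta$. The choice $\delta=1/(2C^2)$ proves (b). \qed

\section{Conclusion}

For $u$-Laplace and stable kernels and a fixed number of species, we determined when the composition of an arbitrarily overlapping mixture is stable at polynomial cost. In these classes, the answer depends on the singular terms of the kernel at its peak or in its tail, and fast decay alone does not help. The results are worst-case statements. The exponents they produce are large, depend on $p$ and on the kernel, and have not been optimized. Finding the sharp exponents remains open, as does a polynomial-time algorithm for stable kernels with unknown locations.

\end{document}
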